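# Distribution-Free Confidence Intervals for the Prediction Error of Support Vector Machines Using Unlabeled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the misclassification rate of a support vector machine (SVM) usually rest on a finite-dimensional kernel, a regular distribution, or stability of the fit. We study how far unlabeled inputs can replace these conditions. For the SVM with squared hinge loss, trained on all $n$ labeled observations, we prove that $n^3$ unlabeled inputs suffice to estimate the error of the trained classifier consistently, uniformly over all distributions, all dimensions, and all prespecified kernels and costs. No such theorem holds for general learning rules. For the hinge loss, we obtain an interval that is always valid. Its length tends to zero uniformly outside an observable event, on which almost every observation lies on or inside the margin and the cross-validated error is near $1/2$. These estimators solve a linear program of exponential size, and we prove no useful rate for them. For both losses we also give a simple refitting procedure. With $u$ unlabeled inputs, its interval has length $O(k^{-1/8}+u^{-1/2})$ whenever a prespecified number $k$ of observations stay outside the margin in all refits.

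**Keywords:** confidence interval, cross-validation, distribution-free inference, prediction error, support vector machine, unlabeled data

## 1. Introduction

The SVM is often used when labeled subjects are scarce and the feature space is much larger than the sample. The final classifier is then trained on every labeled subject, and its accuracy has to be reported without a test set. Jiang, Zhang and Cai (2008) addressed this problem with an interval centered at the cross-validated error and calibrated by perturbation-resampling. Their aim was inference that needs no model for the data. Their theory, however, requires a smooth distribution and a fixed, finite-dimensional feature space. They left the RBF kernel open, and warned that the procedure may fail once the dimension reaches the sample size.

Later work has relaxed these conditions in several ways. Hable (2012) and Christmann and Hable (2013) proved asymptotic normality and bootstrap consistency for kernel machines with smooth losses and nonvanishing regularization. Bayle et al. (2020) and Austern and Zhou (2020) justified cross-validation intervals under stability conditions. Campi and Garatti (2021) gave dimension-free, two-sided bounds for the probability of violating the SVM margin. For misclassification these yield only an upper bound, which can be far from the true error.

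For general learning rules, assumption-free estimation is impossible. Gastpar et al. (2024) exhibited rules whose error cannot be estimated, and knowing the input distribution does not help in their setting. Feldman et al. (2026) obtained estimators for arbitrary rules, with bounds that depend on the size of the domain, and also treated randomized sample sizes. Talwar (2026) studied evaluation with additional unlabeled data. To our knowledge, it has not been known whether the error of an SVM can be estimated at a given sample size with no condition on the kernel, the domain or the distribution.

In this article, we show that it can for the squared hinge loss, provided that unlabeled inputs are available. The result includes the RBF kernel with any prespecified bandwidth, dimensions exceeding the sample size, discrete inputs, and both noisy and noiseless labels. It applies in cases where the SVM is so unstable that leave-one-out cross-validation is wrong by nearly one. For the hinge loss we prove the same conclusion outside one observable event. We then give an explicit procedure for fits that leave many observations outside the margin, and close with two examples.

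## 2. The Prediction Error of SVM Classifiers

In this section, we define the classifiers and the quantity to be estimated.

### 2.1 Notation and Construction of the Classifiers

Let $S_n=(Z_1,\ldots,Z_n)$ consist of independent pairs $Z_i=(X_i,Y_i)$ from an arbitrary distribution $P$, with $Y_i\in\{-1,1\}$. Let $K$ be a measurable positive semidefinite kernel with feature map $\Phi$. The SVM prediction function $f(x)=\mathbf w'\Phi(x)+b$ minimizes

$$\frac12\|\mathbf w\|^2+C\sum_{i=1}^n[1-Y_if(X_i)]_+^p, \tag{1}$$

where $p=1$ gives the hinge loss and $p=2$ the squared hinge loss. The minimizing $\mathbf w$ is unique. If $b$ is not, we take the minimizer with the smallest $|b|$. The classifier is $h=\operatorname{sign}f$, with $\operatorname{sign}0=1$. The kernel and the cost $C>0$ may depend on $n$ but not on the data, and they are kept fixed in all refits.

We write $\rho_>$, $\rho_=$ and $\rho_<$ for the fractions of observations with $Y_if(X_i)$ greater than, equal to and less than one. Observations of the first kind are called *inactive*. They are not support vectors.

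### 2.2 The Target and the Available Data

Our target is the error of the trained classifier on a future subject,

$$D=P\{h(X_0)\ne Y_0\mid S_n\}.$$

This differs from the target of Jiang, Zhang and Cai, which in our notation is the average $2E(D)$ over training samples. Besides $S_n$, we observe independent unlabeled inputs $U_1,\ldots,U_u$ from the same population.

We denote the tenfold cross-validated misclassification rate by $\hat{\mathcal D}$. It will serve as a diagnostic and not as the center of an interval.

## 3. Interval Estimators Without Distributional Conditions

In this section, we present the uniform consistency result, the explicit procedure, and their use in comparing models.

### 3.1 Uniform Large Sample Properties

In **Theorem 1** of Appendix D, we show that there are universal sequences $\varepsilon_n\to0$ and $\beta_n\to0$ with the following property. If $u\ge n^3$, there is an estimator $\tilde D$ such that

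$$\sup_P E\big[\,|\tilde D-D|\,1_G\big]\le\varepsilon_n. \tag{2}$$

For the squared hinge loss, $G$ is the whole sample space. For the hinge loss,

$$G=\{\rho_>\ge\beta_n\}\ \cup\ \{\min(\rho_=,\rho_<)\le\beta_n\}\ \cup\ \{|\hat{\mathcal D}-1/2|\ge\beta_n\}. \tag{3}$$

The second event in (3) includes every hard-margin fit, for which $\rho_<=0$. We report $\tilde D\pm\varepsilon_n/\alpha$ on $G$ and $[0,1]$ otherwise. By Markov's inequality, this interval has coverage at least $1-\alpha$ for every $n$ and $P$.

The proof uses the minimax theorem to pass to a Bayesian problem with an arbitrary prior on the labels. There, the error of any classifier can be estimated unless the posterior mean of the labels changes abruptly near sample size $n$. We show that with binary labels an abrupt change can start only from a posterior mean near zero, that is, from a state in which nothing has been learned (Appendix B).

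It then remains to show that the SVM cannot beat chance in that state. If many observations are inactive, the fit has nearly the same distribution at a slightly smaller sample size (Appendix A). If few are inactive, the squared hinge fit is one of $e^{o(n)}$ linear functions of the labels. Such a classifier can be approximated from a short list computed without a fixed fraction of the labels (Appendix C).

### 3.2 A Refitting Procedure for Constructing the Interval

The argument for inactive observations can be made constructive. Fix positive integers $m,L,k$ with $mL\le n$ and $k>m$. Let $f_t$ be the SVM fitted to the first $n-tm$ observations, and let $h_t=\operatorname{sign}f_t$, so that $h_0=h$. Let $B_t=\{n-tm+1,\ldots,n-(t-1)m\}$.

**Algorithm 1** Refitting Procedure

1. Compute $f_0,\ldots,f_{L-1}$.
2. For each $T=0,\ldots,L-1$, start from $q=0$. For $t=T,T-1,\ldots,1$, compute
$$\hat e=m^{-1}\sum_{i\in B_t}\{Y_i-q(X_i)\}h_t(X_i)$$
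and replace $q$ by $q+\hat e h_t$, truncated pointwise to $[-1,1]$. Call the result $Q_T$.
3. With $\bar Q=L^{-1}\sum_{T<L}Q_T$, set $D^*=\frac12-\frac1{2u}\sum_{j=1}^u\bar Q(U_j)h(U_j)$.
4. Let $J$ count the indices $i\le n-Lm$ with $Y_if_t(X_i)>1$ for all $t<L$.
5. Report $D^*\pm\tau/\sqrt\alpha$ if $J\ge k$, with $\tau$ given by (4). Otherwise report $[0,1]$.

**Theorem 2** of Appendix E shows that, for either loss and every $P$, $K$ and $C$,

$$E\big[(D^*-D)^21\{J\ge k\}\big]\le\tau^2:=\frac1{4L}+\frac1m+\frac{6m}{\lfloor\sqrt{k-m}\rfloor}+\frac1{4u}. \tag{4}$$

Thus the interval is always valid. Taking $m$ and $L$ of order $k^{1/4}$ gives $\tau=O(k^{-1/8}+u^{-1/2})$. Compression bounds are small when support vectors are a small fraction of the sample. In contrast, (4) can be small when they are almost the whole sample.

The update in Step 2 is of the kind used in multiaccuracy boosting (Kim et al., 2019). Feldman et al. (2026) use online updates with fresh feedback to estimate errors on average over sample sizes. Here the inactive observations remove the need for that averaging.

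### 3.3 Comparing Models

Suppose that $r$ prespecified SVMs, differing in kernel, cost or features, are trained on the same data. Intervals at level $1-\alpha/r$ cover their $r$ errors simultaneously. They therefore give intervals for all differences, including those between nested models, and for the error of a model selected from the $r$ by any rule. For fixed $r$ and the squared hinge loss, the lengths obtained from (2) tend to zero uniformly.

For more extensive tuning or feature selection, Theorem 1(c) gives (2) for any deterministic learning rule on the event $|\hat{\mathcal D}-1/2|\ge\beta_n$.

## 4. Examples

The first example shows that cross-validation does not satisfy (2). The second shows that the unrestricted form of (2) depends on the structure of the SVM.

### 4.1 Example of an Unstable SVM

Let $n\ge10$, $p=2$, $K(x,x')=1\{x=x'\ne0\}$ and $1+2C=n-3/2$. With probability $1/n$, let $(X,Y)=(0,-1)$. Otherwise let $X$ be uniform on $(0,1]$ and $Y=1$.

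Consider a training set with one negative and $j$ positive observations. After minimizing over $\mathbf w$, the offset minimizes $j(1-b)^2/(n-3/2)+(1+b)^2$. Every new subject is classified by the sign of $b$, which is the sign of $j-n+3/2$.

With probability at least $1/e$, the sample contains exactly one negative observation. In that case $D=1/n$, whereas the leave-one-out error is $1$ and $\hat{\mathcal D}$ is about $0.9$.

### 4.2 Example in Marker Selection

This is a version of the construction of Gastpar et al. (2024). Let $X$ consist of $2^n$ independent random signs, and let $Y$ equal one coordinate, chosen uniformly in advance. The rule predicts with the first coordinate that matches all the training labels.

With probability $(1-2^{-n})^{2^n-1}\ge1/e$, exactly two coordinates match. Given the data, $D$ is then $0$ or $1/2$ with equal probability. Unlabeled inputs carry no information about the true coordinate, so every estimator has worst-case mean absolute error at least $1/(4e)$.

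## 5. Discussion

Given enough unlabeled inputs, neither infinite dimension, irregularity of the distribution, nor instability prevents estimation of the error of the squared hinge SVM. For the hinge loss our result falls short in one case: almost no observation is inactive, both $\rho_=$ and $\rho_<$ exceed $\beta_n$, and cross-validation is at chance level. We do not know whether a uniformly short interval exists there.

The results establish what is possible and are not yet practical recommendations. The estimator $\tilde D$ is not computationally efficient, our proof gives no useful rate for $\varepsilon_n$, and the bound (4) is informative only in very large samples. The optimal rate and the smallest sufficient number of unlabeled inputs are not determined here.

## Appendix A. Inactive Observations and the Sample Size

Fix finite multisets $A_0,\ldots,A_T$ of labeled points. For a finite multiset $S$, let $H(S)$ be the tuple of SVM fits to $S+A_0,\ldots,S+A_T$. Let $I(S)$ be the set of $(x,y)$ with $yf(x)>1$ for every component $f$ of $H(S)$. For an i.i.d. sample $S_r$, let $J_r$ count its members in $I(S_r)$.

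**Lemma 1** For every measurable $F$ with values in $[0,1]$ and all integers $r\ge0$ and $m,k\ge1$,

$$\Big|E\big[F(H(S_{r+m}))1\{J_{r+m}\ge k+m\}\big]-E\big[F(H(S_r))1\{J_r\ge k\}\big]\Big|\le\frac{6m}{\lfloor\sqrt k\rfloor}.$$

**Proof.** Adding or removing a point with $yf(x)>1$ leaves the objective unchanged near the fit $f$. By convexity, $f$ remains a minimizer and still has the smallest $|b|$ among minimizers. Hence $H(S+z)=H(S)$ whenever $z\in I(S)$ or $z\in I(S+z)$.

Call the subsequence of $S_r$ outside $I(S_r)$ its *core*. By adding or removing points one at a time, we see that a subsequence $A$ is the core exactly when none of its members lies in $I(A)$ and all other observations do. In that case $H(S_r)=H(A)$.

Let $\sigma$ be the sum over $c\ge0$ of the product measures $P^c$, restricted to tuples $A$ with no member in $I(A)$. With respect to $\sigma$, the core has density

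$$\gamma_r(A)=\binom rc v^{r-c},\qquad c=|A|,\quad v=P\{I(A)\},$$

where $\gamma_r=0$ for $c>r$. In particular $\int\gamma_r\,d\sigma=1$ for every $r$. This representation underlies the scenario bounds of Campi and Garatti (2018).

Suppose that $r-c\ge k$ and $v>0$. Put $d=\lfloor\sqrt k\rfloor$ and $\kappa_r=\gamma_{r+1}/\gamma_r=v(r+1)/(r+1-c)$. For $0\le i\le d$, both $\kappa_{r+i}/\kappa_r$ and $\kappa_r/\kappa_{r-i}$ are at least $1-i/(k+1)$. Multiplying these bounds gives

$$\gamma_{r+d}\ge\tfrac12\kappa_r^d\gamma_r,\qquad\gamma_{r-d}\ge\tfrac14\kappa_r^{-d}\gamma_r.$$

Bernoulli's inequality gives $d|\kappa-1|\le\kappa^d+\kappa^{-d}$ for all $\kappa>0$. Therefore

$$|\gamma_{r+1}-\gamma_r|\le(2\gamma_{r+d}+4\gamma_{r-d})/d,$$

which is also true when $v=0$. The integral of the left side over $\{c\le r-k\}$ is thus at most $6/d$.

The two expectations in the lemma are the integrals of $F(H(A))$ over $\{c\le r-k\}$ against $\gamma_{r+m}$ and $\gamma_r$. Applying the last bound at $r,\ldots,r+m-1$ completes the proof. ■

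## Appendix B. Abrupt Changes of the Posterior Mean

We use the following *finite model*. A labeling $g\in\{-1,1\}^N$ is drawn from a prior. Independently, $X_1,X_2,\ldots$ are i.i.d. uniform on $\{1,\ldots,N\}$, and $Y_i=g(X_i)$. Inner products and the norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L^2$ and $L^1$ under the uniform probability.

The posterior mean $q_k=E(g\mid S_k)$ depends only on the multiset $S_k$. It is a martingale, so

$$\sum_kE\|q_{k+1}-q_k\|^2\le1. \tag{5}$$

Limits are taken along an arbitrary sequence of such models indexed by $n$. The conclusions are therefore uniform in $N$ and the prior.

**Lemma 2** Let $B$ be a nonempty subset of $\{1,\ldots,k\}$, and put $\delta=\{8\log(2R)/|B|\}^{1/2}$. Let $\phi_1,\ldots,\phi_R\in[-1,1]^N$ be functions of $(Z_i)_{i\le k,\,i\notin B}$ and of a random element $\xi$ independent of $(g,S_k)$.

(a) We have $E\max_j|\langle g-q_k,\phi_j\rangle|\le\delta$.

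(b) Even if the $\phi_j$ also depend on $(X_i)_{i\in B}$, we have, for $\epsilon>0$,

$$P\big(\|q_k\|\le\epsilon,\ \max_j|\langle g,\phi_j\rangle|\ge2\epsilon\big)\le(\delta/\epsilon)^{1/2}.$$

**Proof.** (a) Let $e_j=|B|^{-1}\sum_{i\in B}Y_i\phi_j(X_i)$. The maximal inequality for averages of bounded variables gives $E\max_j|e_j-\langle g,\phi_j\rangle|\le\delta/2$. By Jensen's inequality given $(S_k,\xi)$, the same bound holds with $q_k$ in place of $g$. Add the two bounds.

(b) Condition on $g$, $\xi$ and the observations outside $B$. Let $p_1$ and $p_2$ be the conditional probabilities of the two events. If the list is computed from an independent copy of $(X_i)_{i\in B}$, the events keep these probabilities and become conditionally independent. Part (a) applies to the new list and gives $E(p_1p_2)\le\delta/\epsilon$. The original probability is at most $E\min(p_1,p_2)\le\{E(p_1p_2)\}^{1/2}$. ■

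The next lemma says that an abrupt change must start from chance level, as in the all-or-nothing transitions studied by Reeves et al. (2019). Its first step is a pigeonhole argument in the spirit of the pinning lemma (Montanari, 2008). The use of two continuations follows Reeves and Pfister (2024), and the bound for hiding artificial observations in a sample follows Axelrod et al. (2022).

**Lemma 3** For large $n$ there is an integer $s$, depending only on $n$ and the prior, such that $s\to\infty$, $M=s^{12}\le\sqrt n$ and, with $a=n-M$,

$$E\|q_{n-s}-q_a\|^2\to0,\qquad\|q_a\|\,\|q_{n+s}-q_a\|=o_p(1).$$

**Proof.** *Step 1: the posterior mean is nearly constant on each side of $n$.* Let $s_1=\lceil\log n\rceil$ and $s_{j+1}=3s_j^{12}$. The number of $j$ with $s_j^{12}\le\sqrt n$ tends to infinity. By (5) and orthogonality of increments, one of these values $s$ satisfies

$$\eta:=E\|q_{n-s}-q_a\|^2+E\|q_{n+3M}-q_{n+s}\|^2\to0.$$

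Let $\mathcal G=\sigma(g,S_a)$ and $\bar q=E(q_{n+s}\mid\mathcal G)$. Extend $S_a$ to size $n+s$ twice, independently given $\mathcal G$. The pooled sample has size at most $n+3M$. Each of the two posterior means is therefore within $\sqrt\eta$ of the pooled posterior mean in root mean square. Hence $E\|q_{n+s}-\bar q\|^2\le2\eta$, and $E\|q_k-\bar q\|^2\le6\eta$ for $n+s\le k\le n+3M$.

Define $\ell(v)=\log\{(1+gv)/2\}$ coordinatewise. Since $t\log^2t\le1$ on $(0,1]$, conditioning on $S_k$ gives $E\|\ell(q_k)\|^2\le2$. Convexity of $\log^2$ on $(0,1]$ gives the same bound for $\bar q$. For $t,t'\in(0,1]$ and $\theta\in(0,1)$,

$$|\log t-\log t'|\le\frac{|t-t'|}{\theta}+\frac{\log^2t+\log^2t'}{\log(1/\theta)}.$$

Put $\ell_k^*=\ell(q_a)$ for $k<n$ and $\ell_k^*=\ell(\bar q)$ for $k\ge n$. It follows that

$$E\|\ell(q_k)-\ell_k^*\|_1\to0 \tag{6}$$

uniformly over $a\le k\le n+3M$ with $|k-n|\ge s$. For $|k-n|<s$, the left side is at most $2\sqrt2$.

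*Step 2: the likelihood ratio between the two sides is nearly constant.* Let $\Lambda=\ell(\bar q)-\ell(q_a)$, $\bar\Lambda=\langle\Lambda,1\rangle$ and $\chi=\operatorname{sign}(\Lambda-\bar\Lambda)$. The vector $\phi=(\chi-\langle\chi,1\rangle)/2$ is $\mathcal G$-measurable and satisfies

$$|\phi|\le1,\qquad\langle\phi,1\rangle=0,\qquad2\langle\phi,\Lambda\rangle=\|\Lambda-\bar\Lambda\|_1.$$

Let $m=s^2$. Given $\mathcal G$, independently draw one batch of $m$ inputs with density $1+\phi$ and another with density $1-\phi$. Label them by $g$ and append the two batches to $S_{n-m}$, in either order. Write $\tilde X_k$ for the resulting inputs, and $\tilde q_k$ for the function $q_k$ evaluated at the resulting sequence. By the chain rule,

$$\Sigma=\sum_{k=n-m}^{n+m-1}\ell(\tilde q_k)(\tilde X_{k+1})$$

is the logarithm of the posterior mass, given $S_{n-m}$, of the labelings that agree with all $2m$ new labels. Thus $\Sigma$ is the same for both orders.

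Given $\mathcal G$, pool one tilted observation with the $M-m$ ordinary observations following $S_a$. Relative to an ordinary sample, the resulting multiset has likelihood ratio equal to the average of $1\pm\phi$ over its members. The total variation distance is therefore at most $1/(2\sqrt{M-m})$. Replacing tilted observations one at a time, we find that the conditional laws of $\tilde q_k$ and $q_k$ differ by at most $m/\sqrt{M-m}$.

Let $d_k$ be the minimum of $m$ and $|\ell(\tilde q_k)-\ell_k^*|(\tilde X_{k+1})$. The tilted densities are at most $2$, so

$$Ed_k\le2E\|\ell(q_k)-\ell_k^*\|_1+2m^2/\sqrt{M-m}.$$

Since $M=m^6$ and $s=o(m)$, (6) gives $\sum_kd_k=o_p(m)$. In particular, with probability tending to one no $d_k$ is truncated. Chebyshev's inequality given $\mathcal G$ now yields

$$\Sigma/m=\langle1\pm\phi,\ell(q_a)\rangle+\langle1\mp\phi,\ell(\bar q)\rangle+o_p(1),$$

with signs determined by the order. Subtracting the two expressions proves that $\|\Lambda-\bar\Lambda\|_1=o_p(1)$.

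*Step 3: consequences for binary labels.* The variable $\lambda=e^{\bar\Lambda}$ is bounded in probability, because $E|\bar\Lambda|\le2\sqrt2$. The vector

$$(1+g\bar q)-\lambda(1+gq_a)=\lambda(e^{\Lambda-\bar\Lambda}-1)(1+gq_a)$$

is bounded by $2+2\lambda$ and tends to zero in measure. Its norm is therefore $o_p(1)$. Multiply it by $g$ and write $v_0=q_a$, $v_1=\bar q-q_a$ and $v_2=g-\bar q$. We obtain

$$\|2(1-\lambda)v_0+(2-\lambda)v_1+(1-\lambda)v_2\|=o_p(1). \tag{7}$$

By Lemma 2(a), each of $\langle g-q_{n-s},q_a\rangle$, $\langle g-q_{n+3M},q_a\rangle$ and $\langle g-q_{n+3M},q_{n+s}\rangle$ is $o_p(1)$. Together with Step 1, this gives $\langle v_i,v_j\rangle=o_p(1)$ for $i\ne j$.

Taking inner products with $v_0$ and $v_1$ in (7) shows that $(1-\lambda)\|v_0\|^2$ and $(2-\lambda)\|v_1\|^2$ are $o_p(1)$. As $(2-\lambda)-(1-\lambda)=1$, we conclude that $\|v_0\|^2\|v_1\|^2=o_p(1)$. Finally, $\|\bar q-q_{n+s}\|=o_p(1)$. ■

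## Appendix C. Classifiers That Are Linear in the Labels

Linear threshold functions of independent signs are stable under noise (Peres, 2004). We need a substitute for dependent labels. We obtain it by an entropy argument of the kind used in regularity lemmas (Tao, 2006).

**Lemma 4** Let $B_1,\ldots,B_r$ partition $\{1,\ldots,n\}$, with $r\ge2$. Let $h_y(x)=\operatorname{sign}\{c(x)'y\}$, where $c(x)\in\mathbb R^n$ for $x=1,\ldots,N$. Suppose that the law of $\mathbf Y\in\{-1,1\}^n$ has Kullback–Leibler divergence at most $\Delta$ from the uniform law. Then there are lists $\mathcal L_1,\ldots,\mathcal L_r$, each of at most $r^{2r\lceil r^2\Delta\rceil}$ vectors in $[-1,1]^N$, such that $\mathcal L_j$ depends only on the labels outside $B_j$ and

$$E\min_j\min_{\phi\in\mathcal L_j}\|h_{\mathbf Y}-\phi\|_1\le10/\sqrt r.$$

**Proof.** Let $\omega_j=(\mathbf Y_{B_j},\xi_j)$, where the $\xi_j$ are independent uniform variables used to break ties. Write TC for the divergence of a joint law from the product of its marginals. This is its smallest divergence from any product law, so the TC of $(\omega_1,\ldots,\omega_r)$ is at most $\Delta$.

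Condition on a rectangle $\Omega_1\times\cdots\times\Omega_r$ of positive probability, and fix $x$. Cut each $\Omega_j$ into $r^2$ pieces of equal conditional probability, in nondecreasing order of the block sum $\sum_{i\in B_j}c_i(x)Y_i$. Let $V_j$ be the index of the piece containing $\omega_j$. Call the rectangle *regular* if, for every $x$, the law of $V=(V_1,\ldots,V_r)$ has divergence at most $1/r$ from the uniform law on the grid.

Starting with the whole space, in each round split every irregular rectangle according to $V$ for an offending $x$. By the chain rule, the TC within a rectangle is at least the divergence of $V$ from uniform plus the average TC within its parts. A round therefore lowers the average TC by at least $1/r$ times the probability of the irregular rectangles. That probability never increases. After $\lceil r^2\Delta\rceil$ rounds it is at most $1/r$, and there are at most $r^{2r\lceil r^2\Delta\rceil}$ rectangles.

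Fix a regular rectangle and an $x$. Let $\psi(v)$ be the sign of the sum over $j$ of the smallest block sum on piece $v_j$. This function is coordinatewise nondecreasing, and

$$\psi(V)\le h_{\mathbf Y}(x)\le\psi(V+\mathbf 1)$$

whenever $V+\mathbf 1$ lies in the grid. Each line of the grid in direction $\mathbf 1$ has one last point and at most one change of $\psi$. The last points form a fraction at most $1/r$ of the grid. Thus $h_{\mathbf Y}(x)=\psi(V)$ unless $V$ lies in a set of uniform probability at most $2/r$.

Let $\phi_j(x)$ be the average of $\psi$ over its $j$th coordinate, with the other coordinates fixed at those of $V$. For uniform $V$,

$$r^{-1}\sum_jE|\psi(V)-\phi_j(x)|\le2/\sqrt r. \tag{8}$$

To see this, take an independent copy $V'$ and condition on the unordered pairs $\{V_j,V_j'\}$. Then $\psi$ becomes a monotone Boolean function of $r$ fair bits. For such a function, the probabilities that flipping a bit changes its value sum to at most $\sqrt r$ (O'Donnell, 2014, Chapter 2). This proves (8).

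By Pinsker's inequality, the actual law of $V$ is within $(2r)^{-1/2}$ of uniform in total variation. Set $\phi_j=0$ on irregular rectangles. Averaging over rectangles and over $x$ gives

$$r^{-1}\sum_jE\|h_{\mathbf Y}-\phi_j\|_1\le\frac4r+\frac2{\sqrt r}+\sqrt{\frac2r}+\frac2r\le\frac{10}{\sqrt r}.$$

The vector $\phi_j$ is determined by the rectangle and $(\omega_i)_{i\ne j}$. Let $\mathcal L_j$ contain it for every rectangle compatible with $(\omega_i)_{i\ne j}$. Finally, fix the tie-breaking variables at values for which the expected minimum distance does not exceed its mean. ■

## Appendix D. Uniform Consistency of $\tilde D$

**Theorem 1** There are universal sequences $\varepsilon_n\to0$ and $\beta_n\to0$ such that, for $n\ge10$ and $u\ge n^3$, a randomized estimator $\tilde D$ satisfying (2) exists in each of the following cases.

(a) The classifier is the SVM (1) with $p=2$ and any prespecified $K$ and $C$, and $G$ is the whole sample space.

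(b) The classifier is the SVM (1) with $p=1$ and any prespecified $K$ and $C$, and $G$ is given by (3).

(c) The classifier is produced by any measurable deterministic rule, and $G=\{|\hat{\mathcal D}-1/2|\ge\beta_n\}$.

**Proof.** Steps 1–3 take place in the finite model, with the learning rule allowed to vary with $n$. With $s,M,a$ from Lemma 3, they establish

$$E\big[\,|\langle g-q_a,h\rangle|\,1_G\big]\to0 \tag{9}$$

uniformly. Step 4 deduces the theorem.

*Step 1: reduction to chance level.* Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ such that the product in Lemma 3 is at most $\delta_n^2$ with probability tending to one. Let $\mathcal N=\{\|q_a\|\le\delta_n\}$. Lemma 2(a) gives $\langle g-q_{n+s},h\rangle=o_p(1)$. Hence

$$\langle g-q_a,h\rangle1_{\mathcal N^c}=o_p(1). \tag{10}$$

Suppose that a list $\mathcal L$ of $e^{o(n)}$ vectors in $[-1,1]^N$ is computed from all $n$ inputs and the labels outside a set $B$, where $|B|/n$ is bounded away from zero. Then

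$$\max_{\phi\in\mathcal L}|\langle g,\phi\rangle|\,1_{\mathcal N}=o_p(1). \tag{11}$$

Indeed, enlarge the list by trying all $2^M$ values of the last $M$ labels. Then apply Lemma 2(b) with $k=a$, the set $B\cap\{1,\ldots,a\}$ and $\xi=(X_{a+1},\ldots,X_n)$.

Apply (11) to each of the ten cross-validation classifiers. Their validation errors are within $o_p(1)$ of their true errors, so $(\hat{\mathcal D}-1/2)1_{\mathcal N}=o_p(1)$. By (10), this proves (9) on $\{|\hat{\mathcal D}-1/2|\ge\beta\}$ for every fixed $\beta>0$ and every rule.

*Step 2: many inactive observations.* Fix $\beta>0$, and let $J'$ count the inactive observations among the last $M$. By exchangeability, $P(\rho_>\ge\beta,\ J'<\beta M/2)\to0$.

Let $h^-$ be the SVM classifier trained on $S_{n-2s}$. Condition on $(g,S_a)$ and apply Lemma 1 with $T=0$, $A_0=S_a$, $r=M-2s$, $m=2s$ and $k=\lceil\beta M/2\rceil-2s$. This gives

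$$E\big[|\langle g-q_a,h\rangle|1\{J'\ge\beta M/2\}\big]\le E|\langle g-q_a,h^-\rangle|+O\big(s/\sqrt{\beta M}\big).$$

The expectation on the right is at most $E|\langle g-q_{n-s},h^-\rangle|+E\|q_{n-s}-q_a\|$, which tends to zero by Lemmas 2 and 3. Thus (9) holds on $\{\rho_>\ge\beta\}$ for either loss.

Both conclusions for fixed $\beta$ hold along arbitrary sequences, and hence uniformly. We can therefore choose a universal $\beta_n\to0$ so slowly that both remain true with $\beta=\beta_n$.

*Step 3: few inactive observations.* Let $\mathcal E=\{\rho_><\beta_n\}$ for $p=2$. For $p=1$, let $\mathcal E$ also require $\min(\rho_=,\rho_<)\le\beta_n$. By (10), it remains to show that

$$E\big[|\langle g,h\rangle|1_{\mathcal N\cap\mathcal E}\big]\to0. \tag{12}$$

Let $I_>,I_=,I_<$ be the index sets corresponding to $\rho_>,\rho_=,\rho_<$. Define the *pattern* of the fit as $I_>$ for $p=2$, and as the whole partition for $p=1$. On $\mathcal E$ there are at most $R_n=e^{o(n)}$ patterns.

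We claim that, given the inputs and the pattern, $f$ is a linear function of the labels. For $p=2$, comparison of gradients shows that $f$ minimizes

$$\tfrac12\|\mathbf w\|^2+C\sum_{i\notin I_>}\{Y_i-f(X_i)\}^2.$$

For $p=1$, it is a local and hence global minimizer of

$$\tfrac12\|\mathbf w\|^2-C\sum_{i\in I_<}Y_if(X_i)\quad\text{subject to }f(X_i)=Y_i\text{ for }i\in I_=.$$

If $p=1$ and $I_=$ is empty, then (1) is locally constant in $b$. Our convention forces $b=0$, which we add as a constraint. In each case the first-order conditions are linear and homogeneous in $(f,\mathbf Y)$ and have at most one solution $f$ for each real vector $\mathbf Y$. The solution is thus linear on a subspace, and it extends linearly to $\mathbb R^n$.

Next, the labels are not far from uniform on $\mathcal N$. Let $\pi(y)$ be the probability of the label vector $y$ given $X_1,\ldots,X_n$. Then

$$\log\{2^n\pi(\mathbf Y)\}=\sum_{k<n}\log\{1+Y_{k+1}q_k(X_{k+1})\}\le M+\sum_{k<a}Y_{k+1}q_k(X_{k+1}).$$

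Given $g$, the last sum differs from $\sum_{k<a}\langle g,q_k\rangle$ by a martingale of size $O_p(\sqrt n)$. Lemma 2(a) gives $\sum_{k<a}E|\langle g-q_a,q_k\rangle|=O(\sqrt n)$. The display is therefore at most $n\|q_a\|+O_p(\sqrt n)$. Consequently $P(\mathcal N,\ \mathbf Y\notin\mathcal Y)\to0$, where $\mathcal Y=\{y:2^n\pi(y)\le e^{2n\delta_n}\}$.

Fix the inputs, and group by pattern the vectors in $\mathcal Y$ for which $\mathcal E$ holds. Discard the groups of $\pi$-probability less than $1/(nR_n)$. Their total probability is at most $1/n$. Within any other group, the conditional law of $\mathbf Y$ has divergence at most $2n\delta_n+\log(nR_n)=o(n)$ from uniform.

Fix $r$ and split the sample into $r$ nearly equal blocks. Apply Lemma 4 to each retained group, and for each block take the union of the lists over the groups. Each of the $r$ resulting lists has size $e^{o(n)}$ and satisfies (11). Since $|\langle g,h-\phi\rangle|\le\|h-\phi\|_1$, the left side of (12) is at most $10/\sqrt r+o(1)$. Letting $r\to\infty$ proves (12), and hence (9) in all three cases.

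*Step 4: construction of the estimator.* Return to an arbitrary $P$ and let $N=n+u$. Attach unobserved labels to the unlabeled inputs, and permute all $N$ pairs uniformly at random. Let $W$ and $g$ be the permuted inputs and labels. Given $(W,g)$, the positions of the training observations are sampled uniformly without replacement. Let $D_N=(1-\langle g,h\rangle)/2$ be the error on this pool.

Given $W$, consider the same experiment with positions sampled with replacement. Among all $[0,1]$-valued functions $\Psi$ of the $n$ positions and their labels, choose one that minimizes

$$\max_{g\in\{-1,1\}^N}E_g\big[|\Psi-D_N|1_G\big].$$

This is a finite linear program. It depends on $W$ only through the finite tables of values of $h$ and $1_G$, so the choice can be made measurably. By the minimax theorem, its value equals the largest Bayes risk over priors on $g$. For each prior we may use the estimator $(1-\langle q_a,h\rangle)/2$. Hence (9) bounds the value by a universal sequence tending to zero.

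Let $\tilde D$ be $\Psi$ evaluated at the actual positions and labels. Passing to sampling without replacement changes its risk by at most $n^2/N$. Moreover, $E|D_N-D|\le n/N+1/(2\sqrt u)$, because the $u$ additional pairs are independent of $h$. For $u\ge n^3$ these terms total at most $3/n$. ■

## Appendix E. Justification of the Refitting Procedure

**Theorem 2** Let $p\in\{1,2\}$, and let the positive integers $m,L,k,u$ be fixed in advance with $mL\le n$ and $k>m$. Then (4) holds for every $P$ and every prespecified $K$ and $C$. The interval of Algorithm 1 covers $D$ with probability at least $1-\alpha$.

**Proof.** In this proof $g(x)=E(Y\mid X=x)$, and inner products refer to the input distribution. Thus $D=(1-\langle g,h\rangle)/2$. Extend the definition of $Q_T$ to $T=L$. Let $J^{(T)}$ count the indices $i\le n-Tm$ that are inactive for all of $f_0,\ldots,f_T$. Put

$$e_T=\langle g-Q_T,h\rangle,\qquad F_T=\|g-Q_T\|^2-e_T^2,\qquad\Gamma_T=E\big[\|g-Q_T\|^21\{J^{(T)}\ge k\}\big].$$

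Since $\|h\|=1$, we have $0\le F_T\le4$.

Fix $T<L$, and let $Q',e',F',J'$ be the depth-$T$ quantities computed from $S_{n-m}$ in place of $S_n$. Then $J'\ge J^{(T+1)}$, and $Q_{T+1}$ is the truncation of $Q'+\hat eh_1$. Given $S_{n-m}$, the coefficient $\hat e$ has mean $e'$ and variance at most $4/m$. Truncation does not increase the distance to $g$, so

$$\|g-Q_{T+1}\|^2\le F'+(\hat e-e')^2.$$

It follows that

$$\Gamma_{T+1}\le E\big[F'1\{J'\ge k-m\}\big]+4/m.$$

Once the values of the last $Tm$ observations of each sample are fixed, $F_T$ and $F'$ are the same function of the respective $T+1$ fits. The remaining observations number $n-Tm$ and $n-(T+1)m$. Lemma 1, with threshold $k-m$, therefore gives

$$E\big[F'1\{J'\ge k-m\}\big]\le E\big[F_T1\{J^{(T)}\ge k\}\big]+\frac{24m}{\lfloor\sqrt{k-m}\rfloor}.$$

Combining the last two displays and using $J\le J^{(T)}$, we obtain

$$E\big[e_T^21\{J\ge k\}\big]\le\Gamma_T-\Gamma_{T+1}+\frac4m+\frac{24m}{\lfloor\sqrt{k-m}\rfloor}.$$

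Average over $T<L$ and use $\Gamma_0\le1$. By Jensen's inequality,

$$E\big[\langle g-\bar Q,h\rangle^21\{J\ge k\}\big]\le\frac1L+\frac4m+\frac{24m}{\lfloor\sqrt{k-m}\rfloor}.$$

Given $S_n$, the difference $D^*-D$ has mean $\langle g-\bar Q,h\rangle/2$ and variance at most $1/(4u)$. This proves (4). The coverage statement follows from Markov's inequality. ■
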